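# ON METRIC PSEUDO-REGULARITY OF SEMIALGEBRAIC MULTIFUNCTIONS IN RELATIVE ERROR

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that every semialgebraic multifunction between Euclidean spaces satisfies a pseudo-regularity estimate, without any qualification condition, if perturbations of the right-hand side are measured by the relative errors of finitely many suitable polynomials. When these polynomials keep their signs and undergo a total logarithmic change $\delta$, the solution set is carried onto the perturbed one by a homeomorphism $H$ of the whole space such that $H-I$ has Lipschitz constant at most $e^{\kappa\delta}-1$. The constant $\kappa$ does not depend on the right-hand sides. With definable functions in place of polynomials, this holds in every polynomially bounded o-minimal structure.

**Keywords.** Bi-Lipschitz triviality; Łojasiewicz inequality; Metric pseudo-regularity; Semialgebraic multifunction.

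**2020 Mathematics Subject Classification.** 49J53, 14P10, 03C64, 90C31.

## 1. Introduction

When an inclusion $y\in T(x)$ degenerates at a solution $\bar x$, its solutions react to different components of $y$ on different scales. Gfrerer [9] described this by the pseudo-regularity estimate

$$d\big(x,T^{-1}(y)\big)\le\kappa\sum_i\frac{d(y_i,T_i(x))}{\|x-\bar x\|^{\gamma_i-1}}\qquad\text{if } d(y_i,T_i(x))\le\beta\|x-\bar x\|^{\gamma_i}\text{ for all }i, \tag{1.1}$$

required on a directional neighborhood of the reference point. V. V. Nguyen and H. T. Nguyen [19] replaced the norm by general gauges and gave sufficient conditions in terms of slopes and coderivatives; see also [21] for anisotropic covering at a fixed point. These works derive their estimates from a nondegeneracy hypothesis of higher order. One may ask what survives when such hypotheses fail.

Some general answers are known for semialgebraic multifunctions with closed graph. Metric regularity holds outside a small set of values [11], and openness implies Hölder metric regularity of some order [14]. Neither statement describes the different scales in (1.1). For a scalar right-hand side there are the inequalities of Bochnak and Łojasiewicz [3] and of Kurdyka [13], the latter extended to multifunctions in [5]. For several components, an inequality of Łojasiewicz type serves as a hypothesis in [15].

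The goal of this paper is to show that a semialgebraic $T:\mathbb R^n\rightrightarrows\mathbb R^m$ needs no further hypothesis, once the components of $y$ are replaced by suitable polynomials $P_1(y),\dots,P_r(y)$. Suppose that each $P_j$ has the same sign ($+$, $-$ or $0$) at $y$ and $y'$, and put

$$\delta=\sum_{P_j(y)\ne0}\Big|\log\frac{P_j(y')}{P_j(y)}\Big|.$$

We prove that there is a homeomorphism $H$ of $\mathbb R^n$ with

$$H\big(T^{-1}(y)\big)=T^{-1}(y'),\qquad H(\bar x)=\bar x,\qquad \operatorname{lip}(H-I)\le e^{\kappa\delta}-1. \tag{1.2}$$

The polynomials and $\kappa$ depend only on $T$ and $\bar x$, and the graph need not be closed or bounded. For small $\delta$, each solution $x$ moves by $O(\delta\|x-\bar x\|)$. Where $|P_j(y)|$ is comparable to $\|x-\bar x\|^{\gamma_j}$, this has the form (1.1). Moreover, all solutions are moved together by a small Lipschitz perturbation of the identity. The main result, Theorem 4.1, also controls any prescribed finite list of semialgebraic gauges.

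The closest earlier results belong to Lipschitz geometry. The finiteness of the number of bi-Lipschitz types in a tame family is due to Mostowski [17], Parusiński [20] and Valette [23]; see also [18], and [1, 22] for equivalences that preserve functions up to bounded factors. There the Lipschitz constants may deteriorate as the parameter approaches a degenerate value. Over valued fields, Denef [6] lifts points along a morphism when finitely many functions keep their leading terms, and Halupczok [10] compares the fibers of a family by maps that preserve the leading terms of differences. These two results correspond to infinitesimal $\delta$. What (1.2) adds is a distortion bound that is linear for small $\delta$, with one constant for all parameters. The proof does not use Lipschitz stratifications. It rests on the finiteness principle for Lipschitz selections [8].

The result has limits. No bound on the number or the degrees of the $P_j$ is given, and $H$ is not claimed to be semialgebraic. Also, (1.2) compares only right-hand sides with equal signs. Changes of sign are treated in Theorem 5.3, under compactness and continuity assumptions.

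Section 2 collects the tools. Section 3 introduces relative errors and constructs Lipschitz vector fields, which are integrated in Section 4. Section 5 gives the consequences for pseudo-regularity, coderivatives, selections and Hölder regularity.

## 2. Preliminaries

All norms are Euclidean. We write $\operatorname{lip}V$ for the global Lipschitz constant of a map $V$, and $\pi(x,y)=y$ for $(x,y)\in\mathbb R^n\times\mathbb R^m$. For a multifunction with closed graph, $x^*\in D^*T(x,y)(y^*)$ means that $(x^*,-y^*)$ is a limiting normal to $\operatorname{gph}T$ at $(x,y)$.

We fix an o-minimal structure on the real field which is *polynomially bounded*: each definable function of one variable is $O(R^p)$ as $R\to+\infty$, for some $p$. The semialgebraic sets form such a structure. So do the globally subanalytic sets, which cover analytic data on compact boxes. For semialgebraic data we always work in the semialgebraic structure. We use the following standard facts [7].

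(O1) A definable multifunction has a definable selection on its domain.

(O2) Given finitely many definable sets and functions, there is a decomposition of the space into $C^1$ cells, compatible with the sets, such that on each cell the functions are $C^1$, of constant sign, and monotone in the last variable. In $\mathbb R^n\times\mathbb R^m$ we order the variables so that $y$ comes first. Then $\pi$ maps each cell submersively onto a cell of a decomposition of $\mathbb R^m$.

(O3) A definable subset of a definable $d$-dimensional manifold has either nonempty relative interior or dimension less than $d$.

By (O2), if $(0,1)\times(0,\infty)$ is covered by finitely many definable sets, one of them contains a half-strip $[t_0,t_1]\times[R_0,\infty)$ with $t_0<t_1$.

Two facts are specific to the semialgebraic case [2]. *Thom's lemma* says that if a finite set of polynomials in one variable is closed under differentiation, then each nonempty set obtained by prescribing all their signs is an interval or a point. *Łojasiewicz's inequality* says that if $f,g$ are continuous semialgebraic functions on a compact set and $f^{-1}(0)\subset g^{-1}(0)$, then $|g|\le C|f|^a$ for some $C,a>0$.

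Finally, we need the following theorem.

**Theorem 2.1** (Fefferman and Shvartsman [8]). *For each $n$ there are an integer $N$ and a constant $c_n$ with the following property. Let $F$ assign to each point of a metric space a nonempty compact convex subset of $\mathbb R^n$, and let $\lambda>0$. If the restriction of $F$ to every set of at most $N$ points has a $\lambda$-Lipschitz selection, then $F$ has a $c_n\lambda$-Lipschitz selection.*

## 3. Relative Errors and Infinitesimal Estimates

By a *family* we mean a finite list of real functions, not necessarily continuous.

**Definition 3.1** (relative distance). For real $a,b$, let $\delta(a,b)=|\log(b/a)|$ if $ab>0$, let $\delta(0,0)=0$, and let $\delta(a,b)=+\infty$ otherwise. For a family $P=(P_1,\dots,P_r)$, put

$$\delta_P(y,y')=\sum_{j=1}^r\delta\big(P_j(y),P_j(y')\big).$$

The *$P$-length* $L_P(c)$ of a path $c$ is the supremum of $\sum_i\delta_P(c(t_i),c(t_{i+1}))$ over all subdivisions of its interval.

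The function $\delta_P$ is symmetric and satisfies the triangle inequality. It is finite exactly when each $P_j$ has the same sign at both points.

A *partition* will mean a finite partition into definable embedded $C^1$ submanifolds. It is *adapted* to $P$ if each $P_j$ is $C^1$ and of constant sign on each member $S$. In this case we put

$$|v|_P=\sum_{P_j(y)\neq0}\frac{|d(P_j|_S)(y)v|}{|P_j(y)|},\qquad v\in T_yS.$$

This is a continuous function on the tangent bundle $TS$. A Lipschitz path $c$ in $S$ satisfies $L_P(c)=\int|\dot c|_P\,dt$. Note that $|d(P_j|_S)(y)v|\le|P_j(y)|\,|v|_P$ even when $P_j(y)=0$, because $P_j$ then vanishes on $S$.

We first move one solution at a time. The use of nearly extremal selections in the next proof is a several-variable form of an idea of Kurdyka [13].

**Lemma 3.1.** *Let $Q=(Q_1,\dots,Q_k)$ be a definable family on $\mathbb R^n\times\mathbb R^m$, and let $\mathcal M$ be a cell decomposition adapted to $Q$. There are a definable family $G$ on $\mathbb R^m$ and a partition $\mathcal S$ of $\mathbb R^m$, adapted to $G$ and refining $\pi(\mathcal M)$, with the following property. If $(x,y)\in M\in\mathcal M$, $y\in S\in\mathcal S$ and $v\in T_yS$, then some $u\in\mathbb R^n$ satisfies*

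$$(u,v)\in T_{(x,y)}M,\qquad |(u,v)|_Q\le2|v|_G.$$

*Proof.* Let $S$ be a definable $C^1$ submanifold of a cell of $\pi(\mathcal M)$, and let $d=\dim S$. If $d=0$, take $u=0$. For $d\ge1$ we construct the required functions outside a definable subset of $S$ of dimension less than $d$. The lemma then follows by partitioning that subset and using induction on $d$, all functions being extended by zero.

For $y\in S$, $(x,y)\in M$ and $v\in T_yS$, put

$$\ell(x,y;v)=\min\big\{|(u,v)|_Q:\ (u,v)\in T_{(x,y)}M\big\}.$$

The admissible $u$ form a nonempty affine space by (O2), and the minimum is attained because the objective is polyhedral and nonnegative. The function $\ell(x,y;\cdot)$ is a seminorm. Hence it is the support function of

$$E(x,y)=\{\eta\in T_yS:\ |\langle\eta,v\rangle|\le\ell(x,y;v)\text{ for all }v\in T_yS\}.$$

Let $E(y)=\bigcup_xE(x,y)$, and let $B$ be the definable set of $y\in S$ for which $E(y)$ is unbounded.

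*Step 1: $\dim B<d$.* Otherwise $B$ contains a definable coordinate patch of $S$. At each point of the patch, $\sup_x\ell(x,y;v)=+\infty$ for one of the $d$ coordinate vectors $v$. By (O3), the same coordinate works on a smaller patch. This gives a definable $C^1$ curve $c:(0,1)\to S$ with $\sup_x\ell(x,c(t);\dot c(t))=+\infty$ for all $t$. By (O1), there is a definable map $x(t,R)$ such that

$$\ell\big(x(t,R),c(t);\dot c(t)\big)\ge R .$$

On some half-strip $[t_0,t_1]\times[R_0,\infty)$, this map is $C^1$ and $(x(t,R),c(t))$ stays in one cell $M$. Put $q_i(t,R)=|Q_i(x(t,R),c(t))|$. Since $(\partial_tx,\dot c)$ is tangent to $M$,

$$\sum_{q_i\ne0}|\partial_t\log q_i|\ge R.$$

On a smaller half-strip, denoted in the same way, a single index $i$ satisfies $|\partial_t\log q_i|\ge R/k$. This derivative has constant sign there. Consequently the definable function $R\mapsto q_i(t_1,R)/q_i(t_0,R)$, or its reciprocal, is at least $e^{R(t_1-t_0)/k}$. This contradicts polynomial boundedness.

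*Step 2: construction of $G$.* Let $y\in S\setminus B$. Among the bases of $\operatorname{span}E(y)$ contained in $E(y)$, take one whose volume exceeds half of the supremum of their volumes. Complete it by zeros to a list $\eta_1,\dots,\eta_d$. By Cramer's rule, every element of $E(y)$ is a combination of the $\eta_l$ with coefficients in $[-2,2]$. By (O1), we may choose the $\eta_l(y)$ definably, together with points $x_l(y)$ such that $\eta_l(y)\in E(x_l(y),y)$.

Outside a set of dimension less than $d$, the manifold $S$ splits into finitely many relatively open pieces on which each map $y\mapsto(x_l(y),y)$ is $C^1$ and takes values in one cell. On such a piece, let $G$ consist of the functions $Q_i(x_l(y),y)$. For every $x$ and $v$,

$$\ell(x,y;v)\le2\sum_l|\langle\eta_l(y),v\rangle|\le2\sum_l\ell(x_l(y),y;v)\le2\sum_l\big|(dx_l(y)v,v)\big|_Q=2|v|_G .$$

This completes the proof. □

For semialgebraic data, the family $G$ can be replaced by polynomials. The induction on the degree through critical points goes back to Cohen's quantifier elimination [4].

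**Lemma 3.2.** *For every semialgebraic family $G$ on $\mathbb R^m$, there are a polynomial family $P$, a constant $C$ and a partition adapted to both families such that $|v|_G\le C|v|_P$ for all vectors tangent to its members.*

*Proof.* Call a semialgebraic function $g:\mathbb R^m\to\mathbb C$ *controlled* if there are a real polynomial family $P$, a constant $C$ and a partition adapted to $P$, on whose members $g$ is $C^1$ and

$$|dg(y)v|\le C|g(y)|\,|v|_P .$$

This property persists when $P$ is enlarged and the partition is refined accordingly. It therefore suffices to show that every semialgebraic function is controlled.

Polynomials with complex coefficients are controlled. So are products of controlled functions, reciprocals of nowhere vanishing ones, and functions that are piecewise controlled. Here "piecewise" refers to finitely many semialgebraic pieces. By Zorn's lemma, there is a maximal ring $A$ of controlled functions containing all piecewise polynomials. It contains the indicators of semialgebraic sets, so it is closed under piecewise definitions. By maximality, it contains the reciprocals of its nowhere vanishing elements.

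A real semialgebraic function is piecewise a root of a polynomial whose coefficients are polynomials in $y$, the leading one not vanishing on the piece. Hence every real or complex semialgebraic function is a root of a monic polynomial over $A$. Suppose that some such function $b$ is not in $A$, and choose it so that the degree $q\ge2$ of this monic polynomial is least.

The complex roots of a monic polynomial over $A$, listed lexicographically, are semialgebraic functions. If the degree is less than $q$, they belong to $A$. Thus every element of $A[b]$ is piecewise of the form $a_0\prod_i(b-a_i)$ with $a_i\in A$. Each $b-a_i$ is again a root of a monic polynomial of degree $q$ over $A$. We shall prove that every such root is controlled. Then all of $A[b]$ is controlled, contrary to maximality.

So let $b$ be any semialgebraic root of a monic $p=\sum_{k=0}^qp_kX^k\in A[X]$. Write $p'=q\prod_{j=1}^{q-1}(X-c_j)$ with $c_j\in A$. Let $a\in A$ be, at each point, one of $0,c_1,\dots,c_{q-1}$ nearest to $b$. Since $|b-a|\le|b|$ and $|a|\le2|b|$, it suffices to control $b-a$. After translating $X$ by $a$, we may therefore assume that $|b|\le|b-c_j|$ for all $j$.

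Then $|b|+|c_j|\le3|b-c_j|$, and expansion of $p'$ gives

$$\sum_{k\ge1}k|p_k||b|^{k-1}\le q\prod_j(|b|+|c_j|)\le3^{q-1}|p'(b)| .$$

As $p(b)=0$, the term $|p_0|$ is at most $\sum_{k\ge1}|p_kb^k|$. Hence

$$\sum_{k\ge0}|p_kb^k|\le2\cdot3^{q-1}|b|\,|p'(b)| .$$

Choose $P$, $C$ and a partition that control all $p_k$, such that on each member $b$ is $C^1$ and vanishes either identically or nowhere. Differentiating $p(b)=0$, we obtain

$$|p'(b)|\,|db\,v|\le\sum_k|dp_k\,v|\,|b|^k\le2\cdot3^{q-1}C\,|b|\,|p'(b)|\,|v|_P .$$

Where $b\neq0$, we have $|p'(b)|\ge q|b|^{q-1}>0$ and may divide by it. On the other members $db=0$. Thus $b$ is controlled. □

We now move all solutions at once. The point is that a Lipschitz condition on finitely many velocities follows from a bound on the relative errors of coordinate differences.

**Proposition 3.1.** *Let $Q$ and $\mathcal M$ be as in Lemma 3.1, and suppose that $Q$ contains the coordinates $x_1,\dots,x_n$. There are a definable family $G$, a partition $\mathcal S$ adapted to $G$ and refining $\pi(\mathcal M)$, and a constant $C$ with the following property. For every $S\in\mathcal S$ and $(y,v)\in TS$, there is a map $V:\mathbb R^n\to\mathbb R^n$ such that*

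$$\operatorname{lip}V\le C|v|_G, \tag{3.1}$$

$$(V(x),v)\in T_{(x,y)}M\quad\text{and}\quad|(V(x),v)|_Q\le C|v|_G\qquad\text{whenever }(x,y)\in M\in\mathcal M. \tag{3.2}$$

*In the semialgebraic case, $G$ can be taken polynomial.*

*Proof.* Let $N$ be as in Theorem 2.1. On $(\mathbb R^n)^N\times\mathbb R^m$, with points $(x^1,\dots,x^N,y)$, consider the family $\widetilde Q$ of all functions

$$Q_i(x^a,y),\qquad \mathbf 1_M(x^a,y),\qquad x^a_l-x^b_l ,$$

where $M\in\mathcal M$, $1\le a,b\le N$ and $1\le l\le n$. Apply Lemma 3.1 to $\widetilde Q$ and a cell decomposition adapted to it. Refine the resulting partition $\mathcal S$ so that it also refines $\pi(\mathcal M)$.

Fix $(y,v)\in TS$ and put $\lambda=2|v|_G$. For $x\in\mathbb R^n$, let $M$ be the cell containing $(x,y)$ and define

$$F(x)=\{u:\ (u,v)\in T_{(x,y)}M,\ |(u,v)|_Q\le\lambda\}.$$

This set is closed and convex. It is bounded because its elements satisfy $|u_l|\le\lambda|x_l|$.

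Given $x^1,\dots,x^N$, Lemma 3.1 provides a vector $w=(u^1,\dots,u^N,v)$, tangent to the cell $\widetilde M$ through $(x^1,\dots,x^N,y)$, with $|w|_{\widetilde Q}\le\lambda$. The indicators are constant on $\widetilde M$, so the $a$th projection maps $\widetilde M$ into a single cell of $\mathcal M$. The chain rule gives $u^a\in F(x^a)$. The coordinate differences give

$$|u^a_l-u^b_l|\le\lambda|x^a_l-x^b_l| .$$

Thus $F$ has nonempty values, and it has a $\lambda$-Lipschitz selection on every set of at most $N$ points. Theorem 2.1 yields $V$ when $\lambda>0$. When $\lambda=0$, take $V=0$. The last assertion follows from Lemma 3.2. □

## 4. Bi-Lipschitz Transport of Solution Sets

We first integrate these vector fields along a path of parameters. We then show that short paths exist.

**Proposition 4.1.** *Let $Q$ be a definable family on $\mathbb R^n\times\mathbb R^m$. There are a definable family $G$ on $\mathbb R^m$, polynomial in the semialgebraic case, and a constant $C$ with the following property. For every Lipschitz path $c:[0,1]\to\mathbb R^m$ with $L=L_G(c)<\infty$, there are homeomorphisms $H_t$ of $\mathbb R^n$, with $H_0=I$, such that*

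(i) *for every $x$, the path $t\mapsto(H_t(x),c(t))$ is Lipschitz and has $Q$-length at most $CL$;*

(ii) *$\operatorname{lip}(H_1-I)\le e^{CL}-1$ and $\operatorname{lip}(H_1^{-1}-I)\le e^{CL}-1$.*

*Proof.* Add the coordinates of $x$ to $Q$ and choose $\mathcal M$ adapted to $Q$. Let $G_0,\mathcal S,C$ be given by Proposition 3.1. Form $G$ by adding to $G_0$ the indicators of the members of $\mathcal S$. In the semialgebraic case, add instead polynomials whose signs define these members. A path of finite $G$-length then stays in one $S\in\mathcal S$.

*Step 1: a measurable choice of fields.* For $(y,v)\in TS$, let $\mathcal V(y,v)$ be the nonempty set of fields satisfying (3.1) and (3.2) for $G_0$. We regard it as a subset of the Polish space $C(\mathbb R^n,\mathbb R^n)$, with locally uniform convergence. All these fields vanish at the origin. By the Arzelà–Ascoli theorem, $\mathcal V$ maps compact sets into relatively compact sets.

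The graph of $\mathcal V$ is closed. Indeed, let $(y_k,v_k)\to(y,v)$ in $TS$, and let $V_k\in\mathcal V(y_k,v_k)$ converge to $V$. If $(x,y)\in M$, the submersion property gives $x_k\to x$ with $(x_k,y_k)\in M$. Then $V_k(x_k)\to V(x)$, and both (3.1) and (3.2) pass to the limit.

Thus $\mathcal V$ is upper semicontinuous with nonempty compact values. By the Kuratowski–Ryll-Nardzewski theorem [12], it has a Borel selection. Let $V_t$ be the value of this selection at $(c(t),\dot c(t))$, and put $\mu(t)=C|\dot c(t)|_{G_0}$. These are defined for almost every $t$. The function $\mu$ is essentially bounded, $\operatorname{lip}V_t\le\mu(t)$, and $\int_0^1\mu\le CL$. The Carathéodory equation

$$\dot x=V_t(x)$$

therefore has unique Lipschitz solutions on $[0,1]$, forward and backward in time. Let $H_t$ be its flow.

*Step 2: the flow preserves the cells.* Let $x(\cdot)$ be a solution with $(x(t_0),c(t_0))\in M$. Since $M$ projects submersively onto $\pi(M)$, it is given near this point by

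$$x''=\psi(x',y),\qquad y\in\pi(M),$$

for a splitting $x=(x',x'')$ of the coordinates and a $C^1$ map $\psi$. For $t$ near $t_0$, put $e=x''-\psi(x',c)$ and $\tilde x=(x',\psi(x',c))$. Splitting $V_t$ in the same way, we have

$$\dot e=V_t''(x)-d\psi(x',c)\big(V_t'(x),\dot c\big).$$

By (3.2), the right-hand side vanishes if $V_t(x)$ is replaced by $V_t(\tilde x)$. Since $\|x-\tilde x\|=\|e\|$, it follows that $\|\dot e\|\le C'\|e\|$ almost everywhere near $t_0$. Gronwall's lemma gives $e=0$ there. Hence the set of times spent in any one cell is relatively open in $[0,1]$. By connectedness, $(x(t),c(t))$ stays in $M$ throughout, and (i) follows by integrating (3.2).

*Step 3: distortion.* The difference $w$ of two solutions satisfies $\|\dot w\|\le\mu\|w\|$. Therefore

$$\|w(1)-w(0)\|\le\|w(0)\|\int_0^1\mu(t)\,e^{\int_0^t\mu}\,dt\le(e^{CL}-1)\|w(0)\| .$$

This is the first bound in (ii). Reversing time gives the second. □

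**Lemma 4.1.** *For every definable family $G$ on $\mathbb R^m$, there are a definable family $P$ and a constant $C$ such that any $y,y'$ with $\delta_P(y,y')<\infty$ are joined by a Lipschitz path $c$ with $L_G(c)\le C\delta_P(y,y')$. If $G$ is polynomial, $P$ can be taken polynomial.*

*Proof.* We use induction on $m$, the case $m=0$ being trivial. Write $y=(z,s)\in\mathbb R^{m-1}\times\mathbb R$. We first enlarge $G$ so that it has the following property:

(∗) If two points have the same $z$ and finite distance $\delta_G$, then the $G$-length of the segment between them equals that distance.

In the definable case, add the indicators of the cells given by (O2). In the polynomial case, add all derivatives with respect to $s$ and use Thom's lemma. In both cases each function of the enlarged family is monotone and of constant sign on the segment, which gives (∗).

Apply Proposition 4.1 to $G$, with $s$ as the variable and $z$ as the parameter. This gives a family $G^\flat$ on $\mathbb R^{m-1}$. The induction hypothesis for $G^\flat$ gives a family $P^\flat$. Let $P$ consist of $G$ and $P^\flat$.

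Suppose that $\delta=\delta_P(y,y')<\infty$, where $y'=(z',s')$. Join $z$ to $z'$ by a Lipschitz path of $G^\flat$-length at most $C_1\delta$. By Proposition 4.1(i), it lifts to a Lipschitz path of $G$-length at most $C_2\delta$, going from $y$ to some point $y''=(z',s'')$. The triangle inequality gives

$$\delta_G(y'',y')\le(C_2+1)\delta .$$

By (∗), appending the segment from $y''$ to $y'$ produces the required path. □

We can now prove the main result.

**Theorem 4.1** (transport in relative error). *Let $Q$ be a family on $\mathbb R^n\times\mathbb R^m$, definable in a polynomially bounded o-minimal structure. There are a definable family $P$ on $\mathbb R^m$ and a constant $\kappa$ with the following property. Whenever $\delta=\delta_P(y,y')<\infty$, there is a homeomorphism $H$ of $\mathbb R^n$ such that*

$$\delta_Q\big((x,y),(H(x),y')\big)\le\kappa\delta\qquad\text{for all }x\in\mathbb R^n, \tag{4.1}$$

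$$\operatorname{lip}(H-I)\le e^{\kappa\delta}-1,\qquad\operatorname{lip}(H^{-1}-I)\le e^{\kappa\delta}-1 . \tag{4.2}$$

*If $Q$ is semialgebraic, $P$ can be taken polynomial.*

*Proof.* Take $G$ from Proposition 4.1, and then $P$ from Lemma 4.1. Join $y$ to $y'$ by a Lipschitz path of $G$-length at most $C\delta$, and let $H=H_1$. □

**Remark 4.1.** The theorem is sharp in three respects.

(1) The form of (4.2) is optimal up to the value of $\kappa$. Take $n=m=1$ and $Q=(x,x-y)$. Then $H(0)=0$ and $H(y)=y'$. Any polynomial family satisfies $\delta_P(y,y')\le C\log(y'/y)$ for small $0<y<y'$. Hence $\operatorname{lip}(H-I)\ge y'/y-1\ge e^{\delta/C}-1$.

(2) In general $H$ cannot be a $C^1$ diffeomorphism. Four concurrent lines in the plane with varying cross-ratio give the classical obstruction.

(3) The theorem fails in every o-minimal structure on the real field that is not polynomially bounded. Such a structure defines the exponential function [16], and hence $Q=(x,|x|^y)$ for $y\ge1$. Since $P$ has finitely many sign patterns, some distinct $y,y'\ge1$ have $\delta_P(y,y')<\infty$. By (4.1), $|x|^{y'-y}$ would then be bounded on $\mathbb R\setminus\{0\}$, which is false.

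## 5. Metric Pseudo-Regularity without Qualification Conditions

We return to multifunctions. In (5.1) we use the conventions $0/0=0$ and $a/0=+\infty$ for $a>0$.

**Theorem 5.1** (pseudo-regularity in relative error). *Let $T:\mathbb R^n\rightrightarrows\mathbb R^m$ be definable in a polynomially bounded o-minimal structure, and let $\bar x\in\mathbb R^n$. There are a definable family $P$, polynomial if $T$ is semialgebraic, and a constant $\kappa$ such that the following hold.*

(i) *If $\delta=\delta_P(y,y')<\infty$, there is a homeomorphism $H$ satisfying (4.2), $H(\bar x)=\bar x$ and $H(T^{-1}(y))=T^{-1}(y')$.*

(ii) *If $z\in T(x)$ and the sum below is at most $1/2$, then*

$$d\big(x,T^{-1}(y)\big)\le\kappa\,\|x-\bar x\|\sum_{j}\frac{|P_j(y)-P_j(z)|}{|P_j(y)|}. \tag{5.1}$$

*Proof.* Apply Theorem 4.1 to the indicator of $\operatorname{gph}T$ and the function $\|x-\bar x\|$. This gives (i).

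Let $\sigma\le1/2$ be the sum in (5.1). Then $\delta_P(z,y)\le2\sigma\le1$. The homeomorphism associated with $(z,y)$ sends $x$ into $T^{-1}(y)$ and fixes $\bar x$. Hence

$$\|H(x)-x\|\le(e^{2\kappa\sigma}-1)\|x-\bar x\|\le2(e^\kappa-1)\,\sigma\,\|x-\bar x\| .$$

Increasing $\kappa$ gives (ii). □

In the language of [19], the quotients $|P_j(y)|/\|x-\bar x\|$ play the role of the weights $h_j^{\gamma_j-1}$. They weight the residuals of the redundant system $P\circ T$ rather than those of $T$.

**Remark 5.1.** Assertion (i) also controls tangent cones. If $w$ is in the contingent cone to $T^{-1}(y)$ at $x$, difference quotients of $H$ give a vector $w'$ in the contingent cone to $T^{-1}(y')$ at $H(x)$ with $\|w'-w\|\le(e^{\kappa\delta}-1)\|w\|$.

The parameter may also be the list of all coefficients of a polynomial program with a fixed number of variables and constraints and a fixed degree. Put into $Q$ the coordinates, the objective, the constraints, and the indicators of the local minimizers, the global minimizers and the Karush–Kuhn–Tucker points. Then $H$ preserves feasibility, active sets and these three classes of points. It changes each coordinate and the objective value by a factor between $e^{-\kappa\delta}$ and $e^{\kappa\delta}$. Here $P$ and $\kappa$ depend only on the format of the program.

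From now on the data are semialgebraic, and we discard zero polynomials from $P$. The infinitesimal form of (5.1) is the following.

**Corollary 5.1** (coderivative estimate). *Let $T$ be semialgebraic with closed graph, and let $\bar x,P,\kappa$ be as in Theorem 5.1. If $x^*\in D^*T(x,y)(y^*)$ and $\prod_jP_j(y)\ne0$, then*

$$y^*=\sum_j\lambda_j\frac{\nabla P_j(y)}{P_j(y)}\qquad\text{for some }\lambda_j\text{ with}\quad|\lambda_j|\le\kappa\|x-\bar x\|\,\|x^*\| .$$

*Proof.* Fix $v\in\mathbb R^m$. By (5.1), for small $t>0$ there are $x_t\in T^{-1}(y+tv)$ with $\|x_t-x\|\le\kappa\|x-\bar x\|\,t|v|_P+o(t)$. If $(x^*,-y^*)$ is a Fréchet normal, then $\langle x^*,x_t-x\rangle-t\langle y^*,v\rangle\le o(t)$. Using both $v$ and $-v$, we get

$$|\langle y^*,v\rangle|\le\kappa\|x-\bar x\|\,\|x^*\|\sum_j\frac{|\langle\nabla P_j(y),v\rangle|}{|P_j(y)|}.$$

This passes to limiting normals by continuity. The right-hand side is the support function of the compact convex set of combinations in the statement, so $y^*$ belongs to that set. □

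For a polynomial $f:\mathbb R^n\to\mathbb R$ with $f(\bar x)=0$, we have $|P_j'(y)/P_j(y)|\le C/|y|$ for small $y\neq0$. The corollary then gives the Bochnak–Łojasiewicz inequality $|f(x)|\le C'\|x-\bar x\|\,\|\nabla f(x)\|$ near $\bar x$.

For polynomial maps, and for directions outside a proper algebraic cone, the estimate takes the form (1.1) and becomes two-sided.

**Corollary 5.2** (exact directional orders). *Let $f:\mathbb R^n\to\mathbb R^m$ be polynomial, with Jacobian of rank $m$ at some point. Take $P$ from Theorem 5.1 for $T=f$ and $\bar x=0$. Let $p_j$ be the lowest homogeneous part of $P_j\circ f$, and let $\gamma_j\ge0$ be its degree. For every unit vector $u$ with $\prod_jp_j(u)\neq0$, there are $\beta,C>0$ such that*

$$C^{-1}d\big(x,f^{-1}(y)\big)\le\sum_j\frac{|P_j(y)-P_j(f(x))|}{\|x\|^{\gamma_j-1}}\le C\,d\big(x,f^{-1}(y)\big) \tag{5.2}$$

*whenever $0<\|x\|\le\beta$, $\big\|x/\|x\|-u\big\|\le\beta$, and $|P_j(y)-P_j(f(x))|\le\beta\|x\|^{\gamma_j}$ for all $j$.*

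*Proof.* The rank assumption ensures that $P_j\circ f\not\equiv0$. For all small $\beta$, the conditions give $|P_j(y)|\ge c\|x\|^{\gamma_j}$, with $c>0$ independent of $\beta$. The sum in (5.1) is then $O(\beta)$. This gives the first inequality, and shows for small $\beta$ that a point $x'\in f^{-1}(y)$ nearest to $x$ satisfies $\|x'-x\|\le\|x\|$. On the ball of radius $2\|x\|$ about the origin, $\|\nabla(P_j\circ f)\|=O(\|x\|^{\gamma_j-1})$. The mean value theorem gives the second inequality. □

**Remark 5.2.** Nonlinear $P_j$ cannot be avoided in (5.2). For $f(x)=(x_1,x_1^2+x_2^3)$ we have

$$Df(x)^{-1}v=\Big(v_1,\ \frac{v_2-2x_1v_1}{3x_2^2}\Big).$$

If (5.2) held with linear $P_j$ and any orders, the norms $v\mapsto\|Df(x)^{-1}v\|$ at $x=tu$ and at $x=2tu$ would be uniformly equivalent as $t\downarrow0$. For $u_1u_2\ne0$ and $v=(1,2tu_1)$, their values are $1$ and of order $1/t$, respectively.

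Theorem 4.1 compares two parameters at a time. For a single solution, the choices can be made coherently.

**Theorem 5.2** (selections). *For a semialgebraic family $Q$ on $\mathbb R^n\times\mathbb R^m$, there are a polynomial family $P$ and a constant $\kappa$ with the following property. For every $(x_0,y_0)$, there is a semialgebraic map $s$ from $Y_0=\{y:\delta_P(y_0,y)<\infty\}$ to $\mathbb R^n$ such that $s(y_0)=x_0$ and*

$$\delta_Q\big((s(y),y),(s(y'),y')\big)\le\kappa\,\delta_P(y,y')\qquad\text{for all }y,y'\in Y_0 .$$

*If $Q$ contains the indicator of $\operatorname{gph}T$ and $y_0\in T(x_0)$, then $s$ is a selection of $T^{-1}$.*

*Proof.* Theorem 4.1, applied to functions independent of $x$, shows that every semialgebraic family $G$ satisfies

$$\delta_G\le C\delta_P\quad\text{for some polynomial family }P. \tag{5.3}$$

We may therefore assume that $Q$ is polynomial. It suffices to treat $n=1$. The general case follows by regarding $(x_1,\dots,x_{n-1},y)$ as the parameter, using induction on $n$, and composing the selections.

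Add the function $x$ to $Q$. List the complex roots $\zeta(y)$ of each nonzero polynomial $Q_i(\cdot,y)$ lexicographically, with multiplicity, and pad the lists with zeros to a fixed length. Let $G$ consist of the coefficients of the $Q_i(\cdot,y)$, all $\operatorname{Im}\zeta$, and all $\operatorname{Re}(\zeta-\zeta')$.

Suppose that $\delta=\delta_G(y,y')<\infty$. Let $K_{y,y'}$ be the increasing map that sends each $\operatorname{Re}\zeta(y)$ to $\operatorname{Re}\zeta(y')$, is affine between consecutive such points, and has slope $1$ on the two unbounded intervals. Then $K_{y',y''}\circ K_{y,y'}=K_{y,y''}$, and all slopes of $K_{y,y'}$ lie in $[e^{-\delta},e^{\delta}]$. On passing from $(x,y)$ to $(K_{y,y'}(x),y')$, each $x-\operatorname{Re}\zeta$, each $\operatorname{Im}\zeta$ and each leading coefficient is multiplied by a factor in this interval. Factoring the $Q_i$ shows that the $\delta_Q$-distance between these two points is at most $C\delta$. Take $s(y)=K_{y_0,y}(x_0)$ and apply (5.3) to $G$. □

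Finally, we allow the signs to change. For continuous solution maps, the Hölder exponent of [14] can be brought arbitrarily close to $1$ by taking roots of the same polynomials. Let $D(y,y')$ be the Hausdorff distance between $T^{-1}(y)$ and $T^{-1}(y')$. For odd $\gamma$, put

$$\rho_\gamma(y,y')=\sum_j\big|P_j(y)^{1/\gamma}-P_j(y')^{1/\gamma}\big| .$$

**Theorem 5.3** (Hölder regularity of every order below one). *Let $T$ be semialgebraic with compact graph, and suppose that $T^{-1}$ is Hausdorff continuous on the range $Y$ of $T$. Let $P$ be as in Theorem 5.1. For every $\alpha\in(0,1)$, there are an odd integer $\gamma$ and a constant $C$ such that*

$$D(y,y')\le C\rho_\gamma(y,y')^\alpha\qquad\text{for all }y,y'\in Y .$$

*Proof.* Note that $\rho_{\gamma_0}\le C\rho_\gamma$ on $Y\times Y$ when $\gamma\ge\gamma_0$. For a set $J$ of indices, let $Y_J=\{y\in Y:P_j(y)=0\text{ for }j\in J\}$. We prove the estimate on $Y_J$ by downward induction on $|J|$. If $J$ contains all indices, then $\delta_P=0$ on $Y_J$, and $D=0$ there by Theorem 5.1.

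Suppose that the estimate holds with $\gamma_0$ on each $Y_{J\cup\{j\}}$, $j\notin J$. By Łojasiewicz's inequality, there is $a>0$ such that

$$D(y,y')+\rho_{\gamma_0}(y,y')\le C\|y-y'\|^a,\qquad d\big(y,Y_{J\cup\{j\}}\big)\le C|P_j(y)|^a \tag{5.4}$$

for $y,y'\in Y_J$, the second bound applying whenever $Y_{J\cup\{j\}}\ne\emptyset$. Choose an odd $\gamma\ge\gamma_0$ with $(1-\alpha)\gamma a^2\ge1$.

Let $y,y'\in Y_J$ and $\rho=\rho_\gamma(y,y')$. Since $D$ is bounded and vanishes when $\rho=0$, we may assume that $\rho$ is positive and small. If $|P_j(y)|^{1/\gamma}\ge\rho^{1-\alpha}$ for all $j\notin J$, then $\delta_P(y,y')=O(\rho^\alpha)$. Theorem 5.1(i) and the boundedness of the graph give $D(y,y')=O(\rho^\alpha)$.

Otherwise, for some $j\notin J$, both $|P_j(y)|$ and $|P_j(y')|$ are at most $(2\rho^{1-\alpha})^\gamma$. For small $\rho$, compactness forces $Y_{J\cup\{j\}}\ne\emptyset$. Let $z,z'$ be points of this set nearest to $y,y'$. By (5.4) and the choice of $\gamma$, both $D$ and $\rho_{\gamma_0}$ are $O(\rho)$ at the pairs $(y,z)$ and $(y',z')$. Hence $\rho_{\gamma_0}(z,z')=O(\rho)$. The induction hypothesis gives $D(z,z')=O(\rho^\alpha)$, and the triangle inequality completes the induction. The case $J=\emptyset$ is the theorem. □

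**Remark 5.3.** The value $\alpha=1$ cannot be allowed, whatever polynomials are chosen. On the closed unit disc of $\mathbb R^2$, let $T^{-1}(0)$ be the unit circle, and let $T^{-1}(y)$ be the union of this circle with the point $y+y/\|y\|$ for $y\neq0$. The assumptions of Theorem 5.3 hold. As $y$ runs around the circle of radius $t$, the isolated point travels a distance greater than $2\pi$. On the other hand, the variation of each $P_j^{1/\gamma}$ on that circle tends to zero with $t$, since its oscillation does and its number of monotonicity arcs stays bounded. Summing an estimate with $\alpha=1$ over a fine subdivision would therefore give a contradiction.

## REFERENCES

[1] L. Birbrair, J. C. F. Costa, A. Fernandes, M. A. S. Ruas, K-bi-Lipschitz equivalence of real function-germs, Proc. Amer. Math. Soc. 135 (2007), 1089-1095.

[2] J. Bochnak, M. Coste, M.-F. Roy, Real Algebraic Geometry, Springer, Berlin, 1998.

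[3] J. Bochnak, S. Łojasiewicz, A converse of the Kuiper-Kuo theorem, in: Proceedings of Liverpool Singularities Symposium I, Lecture Notes in Math. 192, Springer, Berlin, 1971, 254-261.

[4] P. J. Cohen, Decision procedures for real and p-adic fields, Comm. Pure Appl. Math. 22 (1969), 131-151.

[5] A. Daniilidis, D. Drusvyatskiy, Sweeping by a tame process, Ann. Inst. Fourier 67 (2017), 2201-2223.

[6] J. Denef, Geometric proofs of theorems of Ax-Kochen and Eršov, Amer. J. Math. 138 (2016), 181-199.

[7] L. van den Dries, Tame Topology and O-minimal Structures, Cambridge University Press, Cambridge, 1998.

[8] C. Fefferman, P. Shvartsman, Sharp finiteness principles for Lipschitz selections, Geom. Funct. Anal. 28 (2018), 1641-1705.

[9] H. Gfrerer, On metric pseudo-(sub)regularity of multifunctions and optimality conditions for degenerated mathematical programs, Set-Valued Var. Anal. 22 (2014), 79-115.

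[10] I. Halupczok, Non-Archimedean Whitney stratifications, Proc. Lond. Math. Soc. 109 (2014), 1304-1362.

[11] A. D. Ioffe, A Sard theorem for tame set-valued mappings, J. Math. Anal. Appl. 335 (2007), 882-901.

[12] K. Kuratowski, C. Ryll-Nardzewski, A general theorem on selectors, Bull. Acad. Polon. Sci. 13 (1965), 397-403.

[13] K. Kurdyka, On gradients of functions definable in o-minimal structures, Ann. Inst. Fourier 48 (1998), 769-783.

[14] J. H. Lee, T.-S. Pham, Openness, Hölder metric regularity and Hölder continuity properties of semialgebraic set-valued maps, SIAM J. Optim. 32 (2022), 56-74.

[15] D. B. Massey, Real analytic Milnor fibrations and a strong Łojasiewicz inequality, in: Real and Complex Singularities, London Math. Soc. Lecture Note Ser. 380, Cambridge University Press, 2010, 268-292.

[16] C. Miller, Exponentiation is hard to avoid, Proc. Amer. Math. Soc. 122 (1994), 257-259.

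[17] T. Mostowski, Lipschitz equisingularity, Dissertationes Math. 243 (1985).

[18] N. Nguyen, G. Valette, Lipschitz stratifications in o-minimal structures, Ann. Sci. Éc. Norm. Supér. 49 (2016), 399-421.

[19] V. V. Nguyen, H. T. Nguyen, On metric pseudo-regularity of multifunctions, Appl. Set-Valued Anal. Optim. 7 (2025), 93-110.

[20] A. Parusiński, Lipschitz stratification of subanalytic sets, Ann. Sci. Éc. Norm. Supér. 27 (1994), 661-696.

[21] T. Roubal, Anisotropic higher-order semiregularity of degenerate generalized equations, arXiv:2607.29114, 2026.

[22] M. A. S. Ruas, G. Valette, C⁰ and bi-Lipschitz K-equivalence of mappings, Math. Z. 269 (2011), 293-308.

[23] G. Valette, Lipschitz triangulations, Illinois J. Math. 49 (2005), 953-979.
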